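\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\e}{\bm{e}}
\newcommand{\w}{\bm{w}}
\newcommand{\F}{\bm{F}}
\newcommand{\B}{\bm{B}}
\newcommand{\z}{\bm{\zeta}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Small-Gain Theorem for Gaussian Process Models\\ with Application to Safe Control}
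\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety guarantees for controllers that use a Gaussian process model are usually derived from an error bound that holds at every state. Such bounds must grow with the state dimension. We determine when a closed loop really pays this price. The answer depends on the loop gain computed from the \emph{mean-square} increments of the model error. If this gain is below one and there are many inputs, then with high probability the trajectories from all initial states converge to a set on which the model error has its pointwise size, whatever the state dimension. For smooth models this set is a single periodic orbit. For few inputs the same holds after the gain is multiplied by a dimension-free factor. The threshold is exact: for every gain above one, there are closed loops whose attractor contains errors of the order of the uniform bound. We obtain dimension-free tracking guarantees for manipulators, and we prove that the random neural network of Sompolinsky, Crisanti and Sommers is globally stable up to its transition to chaos.
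\end{abstract}

\section{Introduction}

A controller that cancels unknown dynamics with a learned model is left with the model error as a disturbance. For a Gaussian process (GP) model, the error at any fixed state is a normal variable with known variance. This does not yet certify safety. The state is driven by the error, so the closed loop may move to the places where the model is worst, and a global guarantee has to cover the most unfavorable initial state as well.

Lederer, Umlauft and Hirche \cite{Lederer2019} resolve this by bounding the error at all states simultaneously. They derive such a bound and a Lipschitz constant from the GP distribution, and they conclude that the tracking error is ultimately bounded. In $d$ dimensions, uniformity costs a factor of order $\sqrt d$ or more in both quantities. The factor cannot be removed from a uniform bound, because a GP sample does take such large values somewhere. The question is therefore whether the closed loop keeps visiting these places.

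Our main result answers this question by a small-gain theorem with an exact constant. Write down the classical incremental small-gain condition, and replace the squared increment of the model error by its expectation. A sample of the GP will in general violate the classical condition even when this averaged one holds. We show that the averaged condition nevertheless controls all trajectories in the long run. On the global attractor, each of the $m$ components of the error is at most a logarithmic multiple of the posterior standard deviation along the reference. The norm of the error equals its root mean square up to lower order terms. Under a smoothness assumption the attractor is a single orbit. Beyond the threshold these conclusions fail, and the factor $\sqrt d$ returns.

Section~\ref{sec:background} fixes the setting and reviews earlier work. Section~\ref{sec:main} contains the error bound, the convergence theorem and the sharpness result. We apply them to tracking control in Section~\ref{sec:control} and to two models of large random systems in Section~\ref{sec:examples}.

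\section{Background}
\label{sec:background}

\subsection{Gaussian Process Models in Closed Loop}

Let $\bm f:\R^d\to\R^m$ be unknown.\footnote{Notation: $\|\cdot\|$ is the Euclidean, Frobenius or Hilbert space norm, and $\|\cdot\|_{\mathrm{op}}$ is the operator norm. For a random variable, $\|Z\|_q=(E|Z|^q)^{1/q}$. For a stable transfer function, $\|H\|_\infty$ is the peak gain. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise. We write $C_\kappa$ for constants of the form $C\kappa^C$.} Each component is modeled by a GP with zero mean and kernel $k$, and is observed at $N$ inputs under Gaussian noise of variance $\sigma_n^2$. We write $\bm\nu_N$ for the posterior mean. With the kernel matrix $\bm K$ and the kernel vector $\bm k(\x)$, the posterior covariance is \cite{Rasmussen2006}
\[
k_N(\x,\x')=k(\x,\x')-\bm k(\x)\T(\bm K+\sigma_n^2\bm I)^{-1}\bm k(\x').
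\]
It defines a standard deviation and a pseudo-metric through
\[
\sigma_N^2(\x)=k_N(\x,\x),\qquad d_N^2(\x,\x')=\sigma_N^2(\x)+\sigma_N^2(\x')-2k_N(\x,\x').
\]
A controller designed for the model $\bm\nu_N$ leads to a closed loop
\begin{equation}
\dot\x=\F(\x,t)+\B\g(\x),\qquad \g=\bm f-\bm\nu_N,
\label{eq:loop}
\end{equation}
with known nominal dynamics $\F$ and a known matrix $\B\in\R^{d\times m}$. Its long-run behavior in a closed set $\X\subseteq\R^d$ is described by the following object.

\begin{definition}
A solution of \eqref{eq:loop} is \emph{complete} if it is defined for all $t\in\R$, is bounded and stays in $\X$. The \emph{attractor} $\A$ is the set of all states visited by complete solutions.
\end{definition}

The attractor contains all equilibria, periodic orbits and chaotic sets in $\X$, together with the trajectories in $\X$ that connect them. Any ultimate bound that is reached in uniform time from bounded sets, as in \cite{Khalil2002,Lederer2019}, has to contain $\A$. Under our assumptions, every solution that stays in $\X$ also approaches $\A$. Hence $\A$ is the set on which an error bound is needed. The difficulty is that it is a function of the random error $\g$.

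\subsection{Related Work}

The bound of \cite{Lederer2019} reads $|g_i(\x)|\le\sqrt{\beta}\sigma_N(\x)$ up to a small offset, where $\beta$ is twice the logarithm of a covering number divided by the failure probability. Thus $\beta$ is at least of order $d$. Later work connects this bound to the data density and obtains vanishing tracking errors \cite{Lederer2021,Lederer2023}, and multipliers that are sharp in the worst case over designs are derived in \cite{Width2026}. Bounds for functions in a reproducing kernel Hilbert space \cite{Srinivas2012,Fiedler2021} play the same role, for example in incremental stabilization \cite{Sangeerth2026}. For GP samples, no bound on a full-dimensional set can be dimension-free. By Sudakov's minoration, a standard squared exponential sample has a supremum of order $\sqrt d$ on the unit ball. Sampling-based methods \cite{Prajapat2025} instead propagate finitely many draws of the model from a given state.

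The small-gain theorem \cite{Zames1966} needs the Lipschitz constant of the sample. For an isotropic GP whose partial derivatives have standard deviation $L$, the Jacobian at a single point already has norm about $L(\sqrt m+\sqrt d)$. Our condition involves $L\sqrt m$. Mean-square stability criteria are classical for uncertainties that are white in time \cite{Willems1971}, whereas a model error is drawn once and is correlated with the state. Probabilistic margins for systems with random parameters are treated in \cite{Tempo2013}.

The threshold itself is familiar from large random systems. May \cite{May1972} found it for linear dynamics, and Sompolinsky, Crisanti and Sommers \cite{SCS1988} derived it for neural networks by mean-field theory. Rigorous mean-field limits such as \cite{BenArous1995,Celentano2021} concern a finite horizon and an initial state that is independent of the random matrix. The expected number of equilibria changes its behavior at the same point \cite{Wainrib2013,Fyodorov2016}, but counting equilibria does not exclude cycles or chaos. For random reservoirs, one-step contraction of a fixed pair of states is shown in \cite{Zhang2012}. We are not aware of an earlier proof of stability from all initial states up to the threshold in these nonlinear models.

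Our proof borrows the idea of removing a few components from the cavity method \cite{Mezard1987}, and it uses Gaussian conditioning in the spirit of \cite{Bolthausen2014}. The new step is a recursion for the Gaussian widths of a nested family of enlarged attractors.

\section{Probabilistic Small-Gain Theorem}
\label{sec:main}

We first bound the model error on the attractor. We then show that the attractor of a smooth model is a single orbit, and finally that the threshold cannot be raised. All proofs are in the appendix.

\subsection{Exploiting Stability of the Nominal System}

We use the Bayesian assumption of \cite{Lederer2019} for each component.

\begin{assumption}
\label{ass:gp}
The components of $\bm f$ are independent samples of $\mathcal{GP}(0,k)$. They are observed at common inputs, chosen independently of $\bm f$, with i.i.d.\ Gaussian noise.
\end{assumption}

All probabilities are conditional on the training data. The components of $\g$ are then independent centered GPs with covariance $k_N$, and this is the only property we use.

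\begin{assumption}
\label{ass:nominal}
The set $\X\subseteq\R^d$ is closed and has nonempty interior. The map $\F$ is continuous, $T$-periodic in $t$ and $\Lambda$-Lipschitz in $\x\in\X$. The reference $\x_d$ is a $T$-periodic solution of $\dot\x=\F(\x,t)$ in $\X$ with $\|\dot\x_d\|\le v_d$. There are constants $0<\sigma_d\le\bar\sigma$ such that $\sigma_N\le\sigma_d$ on the reference and $\sigma_N\le\bar\sigma$ on $\X$.
\end{assumption}

The choice $\X=\R^d$ is allowed. For a time-invariant system with a set point we take $T=1/\Lambda$ and $v_d=0$.

\begin{definition}
The closed loop satisfies the \emph{mean-square small-gain condition} of order $\beta$ with margin $\alpha\in(0,\Lambda]$ if, for all $\x,\x'\in\X$ and all $t$,
\begin{equation}
2\langle\x-\x',\F(\x,t)-\F(\x',t)\rangle+\|\B\T(\x-\x')\|^2+\beta\,d_N^2(\x,\x')\le-\alpha\|\x-\x'\|^2 .
\label{eq:SG}
\end{equation}
We write $\kappa=\Lambda/\alpha$.
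\end{definition}

The condition may be checked in any linear coordinates. If the last term on the left were $\|\g(\x)-\g(\x')\|^2$, it would be the usual Riccati inequality for incremental stability. For $\beta=m$, that term is replaced by its expectation.

Consider in particular linear nominal error dynamics with a Hurwitz matrix $\bm A$. Suppose that $d_N(\x,\x')\le L\|\bm C(\x-\x')\|$, and put $H(s)=\bm C(s\bm I-\bm A)^{-1}\B$. By the bounded real lemma \cite{Zhou1996}, the condition
\begin{equation}
\gamma:=\sqrt\beta\,L\,\|H\|_\infty<1
\label{eq:gain}
\end{equation}
yields $\bm P\succ0$ with $\bm A\T\bm P+\bm P\bm A+\bm P\B\B\T\bm P+\beta L^2\bm C\T\bm C\prec0$. This gives \eqref{eq:SG} in the coordinates $\bm P^{1/2}\x$. We call $\gamma$ the mean-square loop gain.

\begin{theorem}
\label{th:main}
Let Assumptions~\ref{ass:gp} and~\ref{ass:nominal} hold, and let \eqref{eq:SG} hold with an integer $\beta\ge m$. For $\delta\in(0,1)$ set
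\begin{equation}
M=(1+\Lambda T)\Big(1+\frac{v_d}{\sqrt\Lambda\,\sigma_d}\Big)\log\frac{\mathrm e\bar\sigma}{\sigma_d},
\qquad q=\log\frac{24\beta M}{\delta}.
\label{eq:q}
\end{equation}
Almost surely, $\A$ is compact and attracts all solutions that stay in $\X$, uniformly over bounded sets of initial states. Moreover, there is a constant $C_\kappa$ with the following property. If $\beta\ge C_\kappa q$, then with probability at least $1-\delta$,
\begin{align}
\max_{i\le m}|f_i(\x)-\nu_{N,i}(\x)|&\le C_\kappa\sqrt q\,\sigma_d&&\forall\x\in\A,\label{eq:channel}\\
\|\bm f(\x)-\bm\nu_N(\x)\|&\le\sqrt\beta\,\sigma_N(\x)+C_\kappa(\beta q)^{1/4}\sigma_d&&\forall\x\in\A,\label{eq:norm}
\end{align}
and every complete solution satisfies $\|\x(t)-\x_d(t)\|\le C_\kappa\sqrt{\beta/\Lambda}\,\sigma_d$. If $\beta=m$, then on the same event also $\|\bm f(\x)-\bm\nu_N(\x)\|\ge\sqrt m\,\sigma_N(\x)-C_\kappa(mq)^{1/4}\sigma_d$ on $\A$.
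\end{theorem}

The dimension $d$, the size of $\X$ and the Lipschitz constant of $\bm f$ do not occur. The covering number of the state space has been replaced by $M$, which essentially counts points along the reference. Solutions need not be unique, and the theorem covers all of them.

The requirements on $\beta$ are met by $\beta=\max\{m,\lceil C_\kappa\log(24M/\delta)\rceil\}$, so there are two regimes. With few inputs, $\sqrt\beta$ is a constant multiple of a one-dimensional Gaussian quantile, and both the gain condition and the error bound save the factor $\sqrt d$. With many inputs we can take $\beta=m$. The mean squared error per component is then $\sigma_N^2(\x)$ up to lower order terms, as if $\x$ had been fixed in advance. In general, \eqref{eq:channel} cannot be improved beyond order $\sqrt{\log(m/\delta)}\,\sigma_d$, which is the size of the largest component at one fixed point of the reference.

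\begin{remark}
The proof rests on the following observation. The Gaussian width of $\g(\A)$ is an average, over random directions $\bm\xi\in\R^m$, of the oscillation of $\langle\bm\xi,\g\rangle$ on $\A$. For a given $\bm\xi$, this involves only one scalar component of $\g$. If an adversary is allowed to control that component, the attractor grows, but it becomes independent of $\langle\bm\xi,\g\rangle$. A Gaussian comparison then applies with the mean-square constant. So the width of the attractor is at most $\gamma$ times the width of the enlarged attractor, plus a small term. We iterate this inequality. After $j$ steps the adversary has added a width of order $\sqrt j$, which is discounted by $\gamma^j$.
\end{remark}

\subsection{Global Convergence for Smooth Models}

Theorem~\ref{th:main} leaves room for several equilibria or small oscillations near the reference. Applying the same argument to the variational equation excludes them.

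\begin{theorem}
\label{th:conv}
Consider the setting of Theorem~\ref{th:main} with $\X=\R^d$. Suppose that the Jacobians $\nabla\F$ and $\nabla\g$ with respect to $\x$ exist and are continuous, and that for some $\ell>0$ and all $\x,\x',\z,t$,
\begin{align*}
\|\nabla\F(\x,t)-\nabla\F(\x',t)\|_{\mathrm{op}}&\le\Lambda\|\x-\x'\|/\ell,\\
\beta\,E\big|(\nabla g_1(\x)-\nabla g_1(\x'))\z\big|^2&\le\Lambda\|\x-\x'\|^2\|\z\|^2/\ell^2 .
\end{align*}
If $\beta\ge C_\kappa\,q\max\{1,\beta\sigma_d^2/(\Lambda\ell^2)\}^2$, then with probability at least $1-\delta$ the conclusions of Theorem~\ref{th:main} hold and \eqref{eq:loop} has exactly one complete solution. It is $T$-periodic, and every solution converges to it exponentially. For time-invariant $\F$ it is an equilibrium.
\end{theorem}

The ratio $\beta\sigma_d^2/(\Lambda\ell^2)$ compares the squared tracking error with the squared length on which the dynamics are nonlinear. It does not have to be small. If it and $\kappa$ stay bounded and $\log(M/\delta)=o(m)$, the theorem applies with $\beta=m$ for all large $m$.

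\subsection{Sharpness of the Threshold}

To test the constant in \eqref{eq:gain}, fix any single-input single-output system $(\bm A,\bm b,\bm c)$ with $\bm A$ Hurwitz and transfer function $H\not\equiv0$. Couple $m$ copies of it by
\begin{equation}
\dot\x_i=\bm A\x_i+\bm b\,g_i(\x),\qquad z_i=\bm c\T\x_i,\qquad \g(\x)=\bm J\bm\phi(\bm z),
\label{eq:lure}
\end{equation}
where $\bm J\in\R^{m\times m}$ has independent $\mathcal N(0,\gamma^2/(m\|H\|_\infty^2))$ entries and $\bm\phi$ is $1$-Lipschitz. The components of $\g$ are independent GPs with a common kernel, whose standard deviation we denote by $\sigma_0$. The mean-square loop gain with $\beta=m$ is $\gamma$.

\begin{theorem}
\label{th:sharp}
Let $\bm\phi$ be either the projection onto the unit ball, or the componentwise application of a fixed bounded $1$-Lipschitz function with $\phi(0)=0$ and $\phi'(0)=1$. The following hold for \eqref{eq:lure} on $\X=\R^d$ with probability tending to one as $m\to\infty$.
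\begin{enumerate}
\item[(i)] If $\gamma<1$, the origin is globally asymptotically stable.
\item[(ii)] If $\gamma>1$, the origin is unstable. If $\bm\phi$ is the projection, then in addition
\[
\max_{\x\in\A}\max_{i\le m}|g_i(\x)|\ge c\sqrt d\,\sup_{\x\in\R^d}\sigma_0(\x),
\]
where $c>0$ depends only on $\bm A,\bm b,\bm c$ and $\gamma$.
\end{enumerate}
\end{theorem}

Hence the squared multiplier needed for one component on the attractor changes its order at $\gamma=1$. Below this value it is logarithmic, for every kernel. Above this value it can be proportional to $d$, as in a uniform bound.

\section{Safety Guarantees for Manipulators with Unknown Dynamics}
\label{sec:control}

\subsection{Tracking Control Design}

We consider the system and the controller of \cite{Lederer2019} with $m$ degrees of freedom,
\begin{equation}
\dot\x_1=\x_2,\qquad\dot\x_2=\bm f(\x)+\bm u,\qquad
\bm u=-\bm\nu_N(\x)+\ddot\x_{d,1}-k_c\bm r-\lambda\e_2 .
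\label{eq:robot}
\end{equation}
Here $\x=(\x_1,\x_2)\in\R^{2m}$, the gains $k_c,\lambda$ are positive, and $\x_d=(\x_{d,1},\dot\x_{d,1})$ is a continuously differentiable $T$-periodic reference with $\|\dot\x_d\|\le v_d$. The tracking error is $\e=(\e_1,\e_2)=\x-\x_d$, and $\bm r=\lambda\e_1+\e_2$. Substitution gives $\dot{\bm r}=\g(\x)-k_c\bm r$. So each joint maps its model error to its tracking error through
\[
H(s)=\frac{(1,\ s)\T}{(s+\lambda)(s+k_c)},\qquad\|H\|_\infty\le G:=\frac1{k_c\min\{1,\lambda\}},
\]
with equality for $\lambda\le1$.

\subsection{Stability Analysis}

Let $L_N$ satisfy $d_N(\x,\x')\le L_N\|\x-\x'\|$ on $\R^{2m}$. Conditioning reduces variances, so the value for the prior is always admissible. For a squared exponential kernel, it is the signal standard deviation divided by the shortest length scale.

\begin{theorem}
\label{th:robot}
For $k_c,\lambda>0$ and $\gamma\in(0,1)$ there is $C=C(k_c,\lambda,\gamma)$ with the following property. Let Assumption~\ref{ass:gp} hold, let $\sigma_d,\bar\sigma$ be as in Assumption~\ref{ass:nominal} with $\X=\R^{2m}$, and define $q$ by \eqref{eq:q} with $\Lambda=1$. Suppose that an integer $\beta\ge\max\{m,Cq\}$ satisfies $G\sqrt\beta L_N\le\gamma$. Then, with probability at least $1-\delta$, every solution of \eqref{eq:robot} satisfies
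\begin{align}
\limsup_{t\to\infty}\ \max_{i\le m}\big(|e_{1,i}(t)|+|e_{2,i}(t)|\big)&\le C\sqrt q\,\sigma_d,\label{eq:joint}\\
\limsup_{t\to\infty}\Big(\frac1t\int_0^t\|\e(s)\|^2\,\mathrm ds\Big)^{1/2}&\le\frac{G}{1-\gamma}\big(\sqrt\beta+C(\beta q)^{1/4}\big)\sigma_d .\label{eq:rms}
\end{align}
\end{theorem}

A bound for one joint that is based on a uniform error bound grows at least like $\sqrt m$. The bound \eqref{eq:joint} grows only through the logarithm $q$.

The leading constant in \eqref{eq:rms} cannot be lowered. Take $\x_d=\bm0$, $\lambda\le1$ and $\g(\x)=(\sigma_d+L_N\min\{\|\x\|,R\})\bm\xi$, with a standard normal $\bm\xi\in\R^m$ and a large $R$. If $GL_N\|\bm\xi\|<1$, there is an equilibrium with $\|\e\|=G\|\bm\xi\|\sigma_d/(1-GL_N\|\bm\xi\|)$, and $\|\bm\xi\|/\sqrt m\to1$.

\section{Evaluation on Large Random Systems}
\label{sec:examples}

We evaluate the theorems analytically for two systems with $d=m$.

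\subsection{Squared Exponential Vector Field}

Let $\dot\x=-\x+\g(\x)$, where the components of $\g$ are independent with kernel $(\gamma^2/m)\exp(-\|\x-\x'\|^2/2)$. This is a nonlinear version of May's model, of the kind studied in \cite{Fyodorov2016}. The sample is not globally Lipschitz, and its Jacobian at a typical point has norm close to $2\gamma$.

For $\gamma<1$, condition \eqref{eq:SG} holds with $\beta=m$, $\Lambda=1$ and $\alpha=1-\gamma^2$. We have $\sigma_d=\bar\sigma=\gamma/\sqrt m$ and $M=2$. Mixed second derivatives of $g_1$ in unit directions have variance at most $3/m$, so $\ell=1/\sqrt3$ is admissible. By Theorem~\ref{th:conv}, for large $m$ and with probability at least $1-\mathrm e^{-c(\gamma)m}$, there is a unique equilibrium and it attracts every trajectory.

\subsection{Random Recurrent Neural Network}

The network of \cite{SCS1988} is $\dot\x=-\x+\bm J\tanh(\x)$ with independent $\mathcal N(0,\gamma^2/m)$ weights. It is the case $H(s)=1/(s+1)$ of \eqref{eq:lure}. The classical condition $\|\bm J\|_{\mathrm{op}}<1$ requires $\gamma<1/2$. By Theorem~\ref{th:sharp}, the probability of global asymptotic stability tends to one for every $\gamma<1$ and to zero for every $\gamma>1$. Below the transition, not even an initial state chosen with knowledge of $\bm J$ leads to sustained activity.

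\section{Conclusion}

The mean-square loop gain decides whether the long-run safety of a GP-based controller has to pay for a uniform error bound. Below one, pointwise error levels hold on the entire attractor in any dimension, and smooth models converge globally. Above one, the attractor can contain errors of the order of the uniform bound.

The constants $C_\kappa$ are polynomial in $\kappa$ but large, so the results identify the threshold and the scaling and do not yet give numerical certificates for small systems. We have assumed a kernel shared by all components and a periodic or constant reference. The bounds concern the motion after the transient. During the transient from an arbitrary initial state, a uniform bound remains necessary.

\appendix

\section{Proof of Theorem 3.1}
\label{app:main}

We begin with the facts about Gaussian processes that we use. Write $\osc_{\Ss}Z=\sup_{a,a'\in\Ss}(Z_a-Z_{a'})$, with the value $0$ if $\Ss$ is empty. For a finite subset $\mathbb T$ of a Hilbert space, let $\wid(\mathbb T)=E\osc_{\mathbb T}\langle\bm\xi,\cdot\rangle$, where $\bm\xi$ is standard normal on the span of $\mathbb T$. For infinite sets take the supremum over finite subsets. This is twice the usual Gaussian width. It is monotone, and it is subadditive under sums and integrals of sets. A ball of radius $r$ in a subspace of dimension $j$ has width at most $2r\sqrt j$.

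Let $Z$ be a continuous centered GP on a separable metric space $\Ss$. Suppose that $EZ_a^2\le\varsigma^2$ and $E(Z_a-Z_{a'})^2\le\|Y(a)-Y(a')\|^2$ for a map $Y$ into a Hilbert space. Let $q\ge1$.
\begin{itemize}
\item[(G1)] The Sudakov--Fernique inequality and Gaussian concentration \cite{Vershynin2018} give
\[
E\osc_\Ss Z\le\wid(Y(\Ss)),\qquad\|\osc_\Ss Z\|_q\le\wid(Y(\Ss))+C\varsigma\sqrt q .
\]
In particular, an $L$-Lipschitz map increases widths by a factor of at most $L$.
\item[(G2)] If $\bm Z$ consists of $j$ independent copies of $Z$, the matrix deviation inequality \cite{Liaw2017}, together with (G1), gives
\[
\Big\|\sup_{a\in\Ss}\big|\|\bm Z_a\|-(jEZ_a^2)^{1/2}\big|\Big\|_q\le C\big(\wid(Y(\Ss))+\varsigma\sqrt q\big).
\]
\item[(G3)] A standard normal matrix $\bm\Xi\in\R^{m\times n}$ satisfies $E\|\bm\Xi\|_{\mathrm{op}}\le\sqrt m+\sqrt n$ \cite{Vershynin2018}.
\end{itemize}

\paragraph{Normalized setting.}
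The lemmas are stated in a form that also serves for Theorem~\ref{th:conv}. Let $\K$ be a compact subset of a Euclidean space and let $p\in\{1,2\}$. Let $\g:\K\to\R^{m\times p}$ be a continuous centered GP with i.i.d.\ rows and $E\|\g(\x)\|^2\le m\varsigma^2$. Put $D^2(\x,\x')=E\|\g(\x)-\g(\x')\|^2$. Let $\F$ be continuous, $T$-periodic in $t$ and $2$-Lipschitz on $\K$, and let $\B$ be a linear map on $\R^{m\times p}$ with $\|\B\|_{\mathrm{op}}\le2$. Writing $\Delta$ for the difference between two arguments, assume that on $\K$
\begin{equation}
2\langle\Delta\x,\Delta\F\rangle+\|\B\T\Delta\x\|^2+D^2(\x,\x')\le-\alpha\|\Delta\x\|^2,\qquad\alpha\in(0,1].
\label{eq:SGn}
\end{equation}
This implies $D(\x,\x')\le2\|\Delta\x\|$. Constants of the form $C\alpha^{-C}$ are denoted by $C_\alpha$.

Fix $\bar w,\rho>0$, $\tau\in(0,1]$ and a set $\J$ of rows. Let $V_0\subseteq\R^m$ be the coordinate subspace of $\J$. For a subspace $V$, let $P_V$ and $P_V^\perp$ be the orthogonal projections onto $V$ and its complement, acting on each column. Let $\D^t$ be the set of pairs $a=(\x,\w)$ of continuous functions on $(-\infty,t]$ such that, at all times $s\le t$,
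\[
\x\in\K,\qquad\dot\x=\F(\x,s)+\B\w,\qquad\|\w\|\le\bar w,\qquad\|P_{V_0}\w\|\le\rho,\qquad\|\dot\x\|\le\bar w/\tau .
\]
This set is deterministic. For $V\supseteq V_0$ define the random subset
\[
\Ss^t_V=\big\{(\x,\w)\in\D^t:\ P_V^\perp\w(s)=P_V^\perp\g(\x(s))\ \text{ for all }s\le t\big\}.
\]
It consists of the motions in which the input directions in $V$ are free and all others are given by the model error. It increases with $V$ and is a function of $P_V^\perp\g$. Because the rows are i.i.d.\ and Gaussian, it is independent of $P_V\g$. Under locally uniform convergence $\D^t$ is Polish and the constraints are closed. So the suprema below are measurable for the completed $\sigma$-algebras, by the projection theorem.

The first lemma bounds the width of the error on a set that depends on the error.

\begin{lemma}
\label{lem:cavity}
Let $\bm Z:\D^t\to\R^{m\times n}$ be such that each column of $\bm Z(a)$ is the integral of a column of $\g(\x(s))$ against a fixed finite measure in $s$. Suppose that $E\|\bm Z(a)\|^2\le z^2$ and $E\|\Delta\bm Z\|^2\le\|\Delta Y\|^2$ on $\D^t$, for a deterministic continuous map $Y$ into a Hilbert space. Then
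\[
\big\|\wid(P_V^\perp\bm Z(\Ss^t_V))\big\|_q\le\Big(1+\sqrt{\tfrac nm}\Big)\Big(\sup_{V'}\big\|\wid(Y(\Ss^t_{V'}))\big\|_q+Cz\sqrt q\Big),
\]
where the supremum is over subspaces $V'\supseteq V$ with $\dim V'\le\dim V+n$.
\end{lemma}

\begin{proof}
Fix a matrix $\bm\Xi\in\R^{m\times n}$, and let $V'$ be spanned by $V$ and the columns of $\bm\Xi$. The columns of $P_V^\perp\bm\Xi$ lie in $V'$. Hence the scalar process $Q_a=\langle P_V^\perp\bm\Xi,\bm Z(a)\rangle$ is a function of $P_{V'}\g$, and it is independent of $\Ss^t_{V'}$. If $\bm\Sigma$ is the covariance matrix of one row of $\Delta\bm Z$, then
\[
E(\Delta Q)^2=\tr(\bm\Xi\T P_V^\perp\bm\Xi\,\bm\Sigma)\le\|\bm\Xi\|_{\mathrm{op}}^2\tr\bm\Sigma\le\frac{\|\bm\Xi\|_{\mathrm{op}}^2}{m}\|\Delta Y\|^2 .
\]
Likewise $EQ_a^2\le\|\bm\Xi\|_{\mathrm{op}}^2z^2/m$. We use $\Ss^t_V\subseteq\Ss^t_{V'}$ and apply (G1) conditionally on $P_{V'}^\perp\g$. This gives
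\[
\big\|\osc_{\Ss_V^t}Q\big\|_q\le\frac{\|\bm\Xi\|_{\mathrm{op}}}{\sqrt m}\Big(\big\|\wid(Y(\Ss^t_{V'}))\big\|_q+Cz\sqrt q\Big).
\]
The width in the statement is the average of $\osc_{\Ss_V^t}Q$ over a standard normal $\bm\Xi$. Minkowski's integral inequality and (G3) complete the proof.
\end{proof}

The next lemma is deterministic. It shows that the nominal system sees its input through finitely many averages, with gain below one, and through a remainder with a small kernel.

\begin{lemma}
\label{lem:nominal}
There are $n\le C_\alpha$ measures $\mu_1,\dots,\mu_n$ on $(-\infty,0]$ of total mass at most $C_\alpha$, and a Hilbert space valued function $K$ with $\int_{-\infty}^0\|K(s)\|\,\mathrm ds\le\alpha/400$, with the following property. For $a=(\x,\w)\in\D^t$ put
\begin{gather*}
\bm W(a)=\Big(\int\w(t+s)\,\mathrm d\mu_j(s)\Big)_{j\le n},\qquad
\bm Z(a)=\Big(\int\g(\x(t+s))\,\mathrm d\mu_j(s)\Big)_{j\le n},\\
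Y(a)=\Big(\big(1-\tfrac\alpha{50}\big)\bm W(a),\ \int_{-\infty}^0K(s)\otimes\w(t+s)\,\mathrm ds\Big).
\end{gather*}
Then any two elements of $\D^t$ satisfy $\max\{\|\Delta\x(t)\|^2,E\|\Delta\bm Z\|^2\}\le\|\Delta Y\|^2$.
\end{lemma}

\begin{proof}
Take $t=0$. For $h\le2/5$ and $j\ge1$, let $\I_j=(-jh,-(j-1)h]$ and $a_j^2=\int_{\I_j}\mathrm e^{\alpha s/8}\mathrm ds$. Let $\bm u_j$ be the mean of $\w$ on $\I_j$. On $\I_j$ define $\bm u(s)=\bm u_j$ and $\bm v(s)=\int_{-jh}^s(\w-\bm u)$. Then $\bm v$ is bounded and Lipschitz, and it vanishes at the grid points.

The function $\bm\chi=\Delta\x-\B\Delta\bm v$ satisfies $\dot{\bm\chi}=\Delta\F+\B\Delta\bm u$. By \eqref{eq:SGn},
\[
\tfrac{\mathrm d}{\mathrm ds}\|\bm\chi\|^2\le-\alpha\|\Delta\x\|^2-D^2-\|\B\T\Delta\x\|^2+2\|\B\T\Delta\x\|\|\Delta\bm u\|+8\|\Delta\bm v\|\big(\|\Delta\x\|+\|\Delta\bm u\|\big).
\]
We insert the following three estimates. The first uses $\|\B\T\Delta\x\|\le2\|\Delta\x\|$.
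\begin{gather*}
-\tfrac\alpha2\|\Delta\x\|^2-\|\B\T\Delta\x\|^2+2\|\B\T\Delta\x\|\|\Delta\bm u\|\le\frac{\|\Delta\bm u\|^2}{1+\alpha/8}\le\big(1-\tfrac\alpha9\big)\|\Delta\bm u\|^2,\\
8\|\Delta\bm v\|\big(\|\Delta\x\|+\|\Delta\bm u\|\big)\le\tfrac\alpha4\|\Delta\x\|^2+\tfrac\alpha{90}\|\Delta\bm u\|^2+\tfrac{1504}{\alpha}\|\Delta\bm v\|^2,\\
-\tfrac\alpha4\|\Delta\x\|^2\le-\tfrac\alpha8\|\bm\chi\|^2+\alpha\|\Delta\bm v\|^2 .
\end{gather*}
Multiply the resulting inequality by $\mathrm e^{\alpha s/8}$ and integrate. Since $\bm\chi$ is bounded and $\bm\chi(0)=\Delta\x(0)$, we obtain
\begin{equation}
\|\Delta\x(0)\|^2+\int_{-\infty}^0\mathrm e^{\alpha s/8}D^2\,\mathrm ds\le\big(1-\tfrac\alpha{10}\big)\sum_ja_j^2\|\Delta\bm u_j\|^2+\tfrac{1505}\alpha\|\Delta\bm v\|_*^2,
\label{eq:diss}
\end{equation}
where $\|\cdot\|_*$ is the norm of $L^2(\mathrm e^{\alpha s/8}\mathrm ds)$.

Let $\mu_j$ be $a_j/h$ times Lebesgue measure on $\I_j$, so that $\bm W=(a_j\bm u_j)_{j\le n}$. By Jensen's inequality, $E\|\Delta\bm Z\|^2$ is at most $\mathrm e^{\alpha h/8}\le\mathrm e^{\alpha/20}$ times the integral in \eqref{eq:diss}. We have $\mathrm e^{\alpha/20}(1-\alpha/10)\le(1-\alpha/50)^2$ and $1505\,\mathrm e^{1/20}\le40^2$. Therefore the claimed inequality holds if the second component of $Y$ is
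\[
\big((a_j\bm u_j)_{j>n},\ 40\alpha^{-1/2}\bm v\big).
\]

This component is linear in $\w$, and it remains to estimate its kernel $K(s)$ for $s\in\I_j$. The first part has norm $a_j/h$ if $j>n$ and vanishes otherwise. The second part is $40\alpha^{-1/2}$ times the function $s'\mapsto\bm 1_{s<s'}-(s'+jh)/h$ on $\I_j$, whose $\|\cdot\|_*$-norm is at most $a_j$. Since $a_j\le\sqrt h\,\mathrm e^{-\alpha(j-1)h/16}$, we have $\sum_ja_j\le32/(\alpha\sqrt h)$ and
\[
\int\|K(s)\|\,\mathrm ds\le\frac{32}{\alpha\sqrt h}\Big(\mathrm e^{-\alpha nh/16}+40\alpha^{-1/2}h\Big).
\]
Choose $n=\lceil16(\alpha h)^{-1}\log(1/h)\rceil$ and $h=c\alpha^5$ with a sufficiently small $c$.
\end{proof}

Together, the two lemmas give a recursion with a contraction factor below one.

\begin{lemma}
\label{lem:width}
Let $m\ge C_\alpha$ and $q\ge1$. For an interval $\I=[t_0,t_0+\tau]$, the set $\X_\I=\{\x(t):t\in\I,\ (\x,\w)\in\Ss^t_{V_0}\}$ satisfies
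\[
\|\wid(\X_\I)\|_q\le C_\alpha\big(\rho\sqrt{|\J|}+\bar w+\varsigma\sqrt{mq}\big).
\]
\end{lemma}

\begin{proof}
Take $n,\bm W,\bm Z,Y$ from Lemma~\ref{lem:nominal}, and let $m$ be so large that $\sqrt{2n/m}\le\alpha/200$. For $j\ge0$ put
\[
y_j=\sup\big\|\wid(Y(\Ss^t_V))\big\|_q,\qquad R_j=\rho\sqrt{|\J|}+\bar w\sqrt j+\varsigma\sqrt{mq},
\]
where the supremum is over all $t$ and all $V\supseteq V_0$ with $\dim V\le|\J|+j$. Since $\|\w\|\le\bar w$, subadditivity gives $y_j\le C_\alpha\bar w\sqrt m$ for every $j$.

Fix such $t$ and $V$, and let $\mathbb W^t_V=\{\w(t):(\x,\w)\in\Ss^t_V\}$. On $\Ss^t_V$ we have
\[
\bm W=P_V\bm W+P_V^\perp\bm Z,\qquad\w(t)=P_V\w(t)+P_V^\perp\g(\x(t)).
\]
At every time, $P_V\w$ lies in the sum of a ball of radius $\rho$ and dimension $p|\J|$ and a ball of radius $\bar w$ and dimension at most $pj$. So the first summands have width at most $C_\alpha R_j$. The second summands have at most $2n$ columns. We apply Lemma~\ref{lem:cavity} to them with $z=C_\alpha\varsigma\sqrt m$, using $Y$ for $\bm Z$ and $2Y$ for $\g(\x(t))$. This yields
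\begin{align}
\|\wid(\bm W(\Ss^t_V))\|_q&\le C_\alpha R_j+\big(1+\tfrac\alpha{200}\big)y_{j+2n},\nonumber\\
\|\wid(\mathbb W^t_V)\|_q&\le C_\alpha R_j+2\big(1+\tfrac\alpha{200}\big)y_{j+2n}.\label{eq:inst}
\end{align}
Restriction maps $\Ss^t_V$ into $\Ss^{t+s}_V$ for $s\le0$. Hence
\[
\wid(Y(\Ss^t_V))\le\big(1-\tfrac\alpha{50}\big)\wid(\bm W(\Ss^t_V))+\int_{-\infty}^0\|K(s)\|\wid(\mathbb W^{t+s}_V)\,\mathrm ds .
\]
Taking $q$-norms gives
\[
y_j\le C_\alpha R_j+\big(1+\tfrac\alpha{200}\big)\big(1-\tfrac\alpha{50}+\tfrac\alpha{200}\big)y_{j+2n}\le C_\alpha R_j+\big(1-\tfrac\alpha{100}\big)y_{j+2n}.
\]
The sequence $y_j$ is bounded, so iteration yields $y_j\le C_\alpha\sum_{i\ge0}(1-\alpha/100)^iR_{j+2ni}$. In particular, $y_0$ and $y_{2n}$ are at most $C_\alpha R_1$.

Now take $V=V_0$. Let $\X^t$ and $\mathbb V^t$ be the sets of the values $\x(t)$ and $\dot\x(t)$ on $\Ss_{V_0}^t$. By (G1) and Lemma~\ref{lem:nominal},
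\[
\wid(\X^t)\le\wid(Y(\Ss^t_{V_0})),\qquad\wid(\mathbb V^t)\le2\wid(\X^t)+2\wid(\mathbb W^t_{V_0}).
\]
With \eqref{eq:inst}, both widths have $q$-norm at most $C_\alpha R_1$. Finally, $\x(t)=\x(t_0)+\int_{t_0}^t\dot\x$, and $E_{\bm\xi}\sup_{\mathbb V^s}|\langle\bm\xi,\cdot\rangle|\le\wid(\mathbb V^s)+\bar w/\tau$. Therefore
\[
\wid(\X_\I)\le\wid(\X^{t_0})+2\int_\I\wid(\mathbb V^s)\,\mathrm ds+2\bar w,
\]
and the claim follows.
\end{proof}

We now pass from widths to error bounds. Call a solution of \eqref{eq:loop} on a half-line $(-\infty,t]$ \emph{admissible} if it stays in $\K$ and satisfies $\|\g(\x)\|\le\bar w$ and $\|\dot\x\|\le\bar w/\tau$ throughout. For a column $\g^l$ of $\g$, define the deterministic function $\Sigma_l(\x)=(E\|\g^l(\x)\|^2)^{1/2}$.

\begin{lemma}
\label{lem:level}
Let $m\ge C_\alpha$, $q\ge1$ and $\bar w\ge\varsigma\sqrt m$, and put $\eta=\bar w/\sqrt m+\varsigma\sqrt q$. With probability at least $1-6m\lceil T/\tau\rceil\mathrm e^{-q}$, every state $\x$ of every admissible solution satisfies, for all $l\le p$,
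\[
\max_i|g_{il}(\x)|\le C_\alpha\eta,\qquad\big|\|\g^l(\x)\|-\Sigma_l(\x)\big|\le C_\alpha\sqrt{\eta(\bar w+\eta)} .
\]
\end{lemma}

\begin{proof}
Fix $\J$, $\rho$, $l$ and $\I$. The set $\X_\I$ is independent of the rows in $\J$. The increments of one entry of $\g$ have standard deviation at most $2\|\Delta\x\|/\sqrt m$. Apply (G2) conditionally on the other rows, then Lemma~\ref{lem:width}, and then Markov's inequality for the $q$-th moment. With probability at least $1-\mathrm e^{-q}$,
\begin{equation}
\Big|\|P_{V_0}\g^l(\x)\|-\sqrt{|\J|/m}\,\Sigma_l(\x)\Big|\le C_\alpha\big(\rho\sqrt{|\J|/m}+\eta\big)\qquad\forall\x\in\X_\I .
\label{eq:block}
\end{equation}
By periodicity, $\lceil T/\tau\rceil$ intervals account for all times. For an admissible solution, the pair $(\x,\g(\x))$ belongs to $\Ss^t_{V_0}$ provided that $\|P_{V_0}\g(\x)\|\le\rho$ along the solution. We use \eqref{eq:block} in three ways.

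First, single rows and $\rho=\bar w$ give $|g_{il}|\le\varsigma+C_\alpha\eta$. This is the first claim.

Second, split the rows into $b=\lceil\bar w/\eta\rceil\le m$ blocks of size at most $2m/b$. The choice $\rho=\bar w$ shows that, for every block and along every admissible solution,
\[
\|P_{V_0}\g(\x)\|\le\rho_1:=C_\alpha\big(\bar w/\sqrt b+\eta\big).
\]

Third, use \eqref{eq:block} for the same blocks with the deterministic value $\rho=\rho_1$. Its right-hand side is then at most $C_\alpha(\bar w/b+\eta)\le C_\alpha\eta$. The triangle inequality in $\R^b$ gives $|\|\g^l\|-\Sigma_l|\le C_\alpha\sqrt b\,\eta$. This is the second claim.

In total, at most $3mp\lceil T/\tau\rceil$ events have been used.
\end{proof}

\begin{proof}[Proof of Theorem 3.1]
\emph{Normalization.} Append $\beta-m$ independent copies of $g_1$ to $\g$ and as many zero columns to $\B$. This does not change the solutions, so we may assume $\beta=m$. Pass to the time $\Lambda t$ and the state $\sqrt\Lambda\,\x$. Then the Lipschitz constant becomes $1$, the margin in \eqref{eq:SG} becomes $\alpha=1/\kappa$, the period becomes $\Lambda T$, and the reference speed becomes $v_d/\sqrt\Lambda$. We keep the symbols $T$ and $v_d$ for the new values. Since $\X$ has an interior point, \eqref{eq:SG} implies
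\[
\|\B\|_{\mathrm{op}}\le\sqrt2,\qquad D(\x,\x')=\sqrt m\,d_N(\x,\x')\le\sqrt2\,\|\x-\x'\|.
\]
In particular $\g$ has a continuous version, which we use.

\emph{Attraction.} By (G1), the suprema of $\|\g\|$ over the intersections of $\X$ with unit cubes have uniformly sub-Gaussian tails. The Borel--Cantelli lemma gives $\|\g(\x)\|=o(\|\x\|)$ almost surely. So $\e=\x-\x_d$ satisfies $\frac{\mathrm d}{\mathrm dt}\|\e\|^2\le-\frac\alpha2\|\e\|^2+C(\g)$ with a finite random constant. Solutions that stay in $\X$ therefore enter a fixed ball, uniformly over bounded sets of initial states. By the Arzel\`a--Ascoli theorem, any sequence of their shifts by increasing multiples of $T$ has a subsequence that converges locally uniformly to a complete solution. The set of complete solutions is compact for the same reason. This proves the first assertion.

\emph{A deterministic estimate.} Suppose that a solution is bounded on $(-\infty,t]$ and satisfies $\|\g(\x)\|\le D(\x,\x_d)+\theta$ there, for a constant $\theta$. By \eqref{eq:SG},
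\[
\tfrac{\mathrm d}{\mathrm dt}\|\e\|^2\le-\alpha\|\e\|^2-\|\B\T\e\|^2-D^2+2\|\B\T\e\|(D+\theta)\le-\alpha\|\e\|^2+2\sqrt2\,\theta\|\e\| .
\]
If $\|\e\|$ exceeded $2\sqrt2\,\theta/\alpha$, it would be unbounded in backward time. Hence
\begin{equation}
\|\e\|\le3\theta/\alpha,\qquad\|\g(\x)\|\le5\theta/\alpha .
\label{eq:det}
\end{equation}

\emph{All levels at once.} For $j\ge0$ put $w_j=2^j\sqrt m\,\sigma_d$ and $\bar w_j=6w_j/\alpha$. Let $\K_j$ be the set of points of $\X$ within distance $3w_j/\alpha$ of the reference orbit. Since $|\sigma_N(\x)-\sigma_N(\x')|\le d_N(\x,\x')$, we have $\sigma_N\le\varsigma_j:=\min\{\bar\sigma,\bar w_j/\sqrt m\}$ on $\K_j$. By \eqref{eq:det}, a complete solution with $\|\g(\x)\|\le w_j$ stays in $\K_j$ and has speed at most $v_d+\bar w_j$. It is thus admissible for $\K_j$, $\bar w_j$ and $\tau=(1+v_d/\sigma_d)^{-1}$.

Let $j_0=\lceil\log_2(\bar\sigma/\sigma_d)\rceil$. Apply Lemma~\ref{lem:level} at level $j$ with $q_j=q+\max\{j-j_0,0\}$. The failure probabilities sum to at most
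\[
6m\lceil T/\tau\rceil(j_0+2)\mathrm e^{-q}\le18mM\mathrm e^{-q}=3\delta/4 .
\]
For $j>j_0$ we have $\varsigma_j\le2^{j_0-j}\bar w_j/\sqrt m$ and $\sqrt{q_j}\le2^{j-j_0}\sqrt q$. So the value $\eta_j$ of $\eta$ at level $j$ satisfies $\eta_j\le2\bar w_j\sqrt{q/m}$ for every $j$.

\emph{Selection of the level.} Assume that no level fails, and let $j$ be the smallest index with $\|\g\|\le w_j$ on $\A$. Since $q\le m$, Lemma~\ref{lem:level} gives on $\A$
\begin{equation}
\max_i|g_i|\le C_\alpha w_j\sqrt{q/m},\qquad\big|\|\g\|-\sqrt m\,\sigma_N\big|\le\varepsilon w_j,\qquad\varepsilon=C_\alpha(q/m)^{1/4}.
\label{eq:final}
\end{equation}
The condition $\beta\ge C_\kappa q$ ensures $\varepsilon\le\alpha/20$. Because $\sqrt m\,\sigma_N(\x)\le D(\x,\x_d)+w_0$, we can use \eqref{eq:det} with $\theta=w_0+\varepsilon w_j$. This gives $\|\g\|\le5w_0/\alpha+w_j/4$ on $\A$. If $j\ge1$, then $\|\g\|$ exceeds $w_j/2$ somewhere on $\A$. In either case
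\begin{equation}
w_j\le20w_0/\alpha=20\kappa\sqrt m\,\sigma_d .
\label{eq:level}
\end{equation}
Inserting this into \eqref{eq:final} and into $\|\e\|\le3w_j/\alpha$, and undoing the normalization, proves the remaining assertions.
\end{proof}

\section{Proof of Theorem 3.2}

\begin{proof}[Proof of Theorem 3.2]
We keep the normalization of Appendix~\ref{app:main}, which turns $\ell$ into $\sqrt\Lambda\,\ell$, and again write $\ell$ for the new value. Let $j^*$ be the largest index that satisfies \eqref{eq:level}. It is deterministic. With probability at least $1-3\delta/4$, all complete solutions are admissible at level $j^*$.

\emph{The variational system.} Letting $\x'\to\x$ in \eqref{eq:SG} gives
\begin{equation}
2\langle\z,\nabla\F(\x,t)\z\rangle+\|\B\T\z\|^2+\Sigma_2^2(\x,\z)\le-\alpha\|\z\|^2,\qquad\Sigma_2^2(\x,\z):=E\|\nabla\g(\x)\z\|^2,
\label{eq:SGinf}
\end{equation}
and $\Sigma_2\le\sqrt2\|\z\|$. Put $\varrho=\min\{\alpha\ell/8,w_0\}$. On $\K=\K_{j^*}\times\{\|\z\|\le\varrho\}$ consider
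\begin{equation}
\dot\x=\F(\x,t)+\B\g(\x),\qquad\dot{\z}=\nabla\F(\x,t)\z+\B\nabla\g(\x)\z .
\label{eq:var}
\end{equation}
Its model error $(\g(\x),\nabla\g(\x)\z)$ has $p=2$ columns and i.i.d.\ rows.

The increment of $\nabla\F\,\z$ differs from $\nabla\F(\x,t)\Delta\z$ by at most $\frac\alpha8\|\Delta\x\|$. The increment of $\nabla\g\,\z$ differs from $\nabla\g(\x)\Delta\z$ by at most the same amount in root mean square. So the nominal part of \eqref{eq:var} is $2$-Lipschitz. Add \eqref{eq:SG} and \eqref{eq:SGinf}, the latter for $\Delta\z$. The cross terms are at most
\[
(2+2\sqrt2)\tfrac\alpha8\|\Delta\x\|\|\Delta\z\|+\tfrac{\alpha^2}{64}\|\Delta\x\|^2\le\tfrac\alpha2\big(\|\Delta\x\|^2+\|\Delta\z\|^2\big).
\]
Hence \eqref{eq:SGn} holds with margin $\alpha/2$. We apply Lemma~\ref{lem:level} with $\bar w=2\bar w_{j^*}$, $\varsigma=\bar w/\sqrt m$ and the previous $\tau$. It fails with probability at most $\delta/4$. From now on we assume that neither failure occurs.

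\emph{No variation is bounded in the past.} Let $\x$ be a complete solution. Suppose that $\z\not\equiv\bm0$ solves the second equation in \eqref{eq:var} and is bounded on some half-line $(-\infty,t]$. Scale it so that the supremum of $\max\{\|\z\|,\|\nabla\g(\x)\z\|\}$ on this half-line equals $\varrho$. Since $\bar w_{j^*}\ge6\varrho$, the pair $(\x,\z)$ is admissible. Therefore
\[
\|\nabla\g(\x)\z\|\le\Sigma_2(\x,\z)+\theta,\qquad\theta=C_\alpha w_0(q/m)^{1/4}.
\]
The derivation of \eqref{eq:det}, with \eqref{eq:SGinf} in place of \eqref{eq:SG}, yields $\varrho\le5\theta/\alpha$. The hypothesis of the theorem says that $m\ge C_\kappa q\max\{1,w_0/\ell\}^4$. For a sufficiently large $C_\kappa$ this is a contradiction.

\emph{Uniform contraction.} We use a compactness argument in the manner of \cite{Sacker1974}. There is $T_0$ such that every variation along every complete solution satisfies
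\begin{equation}
\|\z(t)\|\le\tfrac12\max_{s\in[t-T_0,t]}\|\z(s)\|\qquad\forall t .
\label{eq:half}
\end{equation}
Otherwise there would be variations $\z_n$ with $\|\z_n(t_n)\|=1$ and $\|\z_n\|\le2$ on $[t_n-n,t_n]$. By periodicity we may take $t_n\in[0,T]$. A subsequence would converge to a nonzero variation that is bounded in the past, which we have excluded.

By \eqref{eq:half}, the maxima of $\|\z\|$ over consecutive intervals of length $T_0$ decrease at least by the factor $1/2$. The Jacobian of the closed loop is bounded on $\A$. So variations along complete solutions decay exponentially, with uniform constants.

\emph{Uniqueness.} Let $\Psi$ be the period map, which is continuously differentiable. Let $\A_0$ be the set of values of complete solutions at time $0$. It is nonempty and compact, satisfies $\Psi(\A_0)=\A_0$, and attracts every orbit of $\Psi$. By the previous step, there are $n$ and $\epsilon>0$ such that $\Psi^n$ is $\frac12$-Lipschitz on every ball of radius $\epsilon$ with center in $\A_0$.

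Cover $\A_0$ by finitely many such balls and apply $\Psi^{ni}$. This covers $\A_0$ by the same number of balls of radius $2^{-i}\epsilon$, for every $i$. Hence $\A_0$ is finite. Its points are exponentially attracting fixed points of an iterate of $\Psi$. Their basins are open and disjoint, and they cover the connected space $\R^d$. So $\A_0$ is a single point, and there is exactly one complete solution. It coincides with its shift by $T$, and with all its shifts if $\F$ is time-invariant.
\end{proof}

\section{Proof of Theorem 3.3}

We use two facts about a matrix $\bm J$ with independent $\mathcal N(0,\gamma^2/m)$ entries. For each fixed $j$, we have $\|\bm J^j\|_{\mathrm{op}}\le(j+2)\gamma^j$ with probability tending to one \cite{Bai1986}. The empirical distribution of the eigenvalues of $\bm J$ converges in probability to the uniform distribution on the disc of radius $\gamma$ \cite{Tao2010}.

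\begin{proof}[Proof of Theorem 3.3]
Rescaling $\bm b$ and $\bm J$, we may assume $\|H\|_\infty=1$. In this proof, constants depend on the fixed system, $\phi$ and $\gamma$, and all statements hold with probability tending to one. The linearization at the origin is $\bm M=\bm I\otimes\bm A+\bm J\otimes\bm b\bm c\T$, and $\|\bm M\|_{\mathrm{op}}\le C$. Triangularizing $\bm J$ gives
\begin{equation}
\det(s\bm I-\bm M)=\det(s\bm I-\bm A)^m\prod_{\mu}\big(1-\mu H(s)\big),
\label{eq:char}
\end{equation}
where $\mu$ runs through the eigenvalues of $\bm J$.

(i) Apply the bounded real lemma to a single copy of the system. As explained after \eqref{eq:gain}, this gives \eqref{eq:SG} with $\beta=m$ and with $\Lambda,\alpha$ independent of $m$. The reference is the origin, where $\sigma_0$ vanishes. So we may use Theorem~\ref{th:main} with $\sigma_d=\delta=1/m$ and a constant $\bar\sigma$, which gives $q=O(\log m)$. It follows that $\|\x\|\le C/\sqrt m$ on $\A$. On this ball, $\|\bm\phi(\bm z)-\bm z\|\le\epsilon_m\|\bm z\|$ with $\epsilon_m\to0$.

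Choose $j$ with $(j+2)\gamma^j<1$. Submultiplicativity gives $\sum_{i\ge1}\|\bm J^i\|_{\mathrm{op}}\le C$. Hence all $|\mu|<1$, and $\bm M$ is Hurwitz by \eqref{eq:char}. The transfer function from $\bm\phi(\bm z)-\bm z$ to $\bm z$ is $\sum_{i\ge1}(H(s)\bm J)^i$, whose peak gain is at most $C$. Once $C\epsilon_m<1$, the bounded real lemma provides a positive definite quadratic form that decays exponentially along solutions in the ball. So the origin is stable, and every complete solution vanishes. Thus $\A=\{\bm0\}$, and this set attracts all solutions.

(ii) There is $s_0$ with $\operatorname{Re}s_0>0$ and $\gamma|H(s_0)|>1$. The function $1/H$ is an open map near $s_0$. So there is a disc in $\{|\mu|<\gamma\}$ on which $\mu H(s)=1$ has a root with real part at least $\operatorname{Re}s_0/2$. This disc contains at least $cm$ eigenvalues of $\bm J$. By \eqref{eq:char}, the origin is unstable. Moreover, if $\mathbb E$ is the unstable subspace of $\bm M$ and $\bm M_+$ is the restriction of $\bm M$ to $\mathbb E$, then $\tr\bm M_+\ge cm$.

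On $\mathbb E$, the Gramian $\bm Q=\int_{-\infty}^0\mathrm e^{\bm M_+\T t}\mathrm e^{\bm M_+t}\,\mathrm dt$ satisfies $\bm M_+\T\bm Q+\bm Q\bm M_+=\bm I$. Multiplying by $\bm Q^{-1}$ and taking traces gives
\[
\tr\bm Q^{-1}=2\tr\bm M_+\ge2cm .
\]
For each of the $d$ coordinates, take the maximum of its square over the ellipsoid $\{\x\in\mathbb E:\langle\x,\bm Q\x\rangle\le1\}$. These maxima sum to $\tr\bm Q^{-1}$. Since $d\le Cm$, one of them is bounded below by a positive constant. We obtain a solution of $\dot\x=\bm M\x$ and an index $i$ with
\[
\int_{-\infty}^0\|\x(t)\|^2\,\mathrm dt\le1,\qquad\|\x_i(0)\|\ge c .
\]
Integrating the derivative of $\|\x\|^2$ shows that $\|\x(t)\|^2\le2\|\bm M\|_{\mathrm{op}}$ for $t\le0$. After multiplication by a constant independent of $m$, we therefore have $\|\bm z(t)\|\le1$ for $t\le0$.

If $\bm\phi$ is the projection, this function solves \eqref{eq:lure} for $t\le0$. Its forward continuation is bounded, because $\g$ is bounded and $\bm A$ is Hurwitz. So it is a complete solution. From
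\[
\x_i(0)=\int_{-\infty}^0\mathrm e^{-\bm At}\bm b\,g_i(\x(t))\,\mathrm dt
\]
we conclude that $\max_\A|g_i|\ge c$. Since $\sup\sigma_0=\gamma/\sqrt m$ and $d\le Cm$, the claim follows.
\end{proof}

\section{Proof of Theorem 4.1}

\begin{proof}[Proof of Theorem 4.1]
The nominal error dynamics consist of $m$ copies of a stable second order system $(\bm A,\bm b)$ with $\|H\|_\infty\le G$. The bounded real lemma gives a $2\times2$ matrix $\bm P\succ0$, depending only on $k_c,\lambda,\gamma$, such that
\[
\bm A\T\bm P+\bm P\bm A+\bm P\bm b\bm b\T\bm P+(\gamma/G)^2\bm I\prec0 .
\]
Transform the state of each joint by $\bm P^{1/2}$. Since $\beta L_N^2\le(\gamma/G)^2$, condition \eqref{eq:SG} holds with $\Lambda$ and $\alpha$ that depend only on $k_c,\lambda,\gamma$. The resulting value of \eqref{eq:q} exceeds the one in the statement by at most a constant factor. So Theorem~\ref{th:main} applies with $\X=\R^{2m}$.

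Every solution approaches the compact set $\A$, and $\g$ and $\sigma_N$ are continuous. Also $\sigma_N(\x)\le\sigma_d+L_N\|\e\|$. By \eqref{eq:channel} and \eqref{eq:norm}, as $t\to\infty$,
\begin{align*}
\max_i|g_i(\x(t))|&\le C\sqrt q\,\sigma_d+o(1),\\
\|\g(\x(t))\|&\le\sqrt\beta L_N\|\e(t)\|+\big(\sqrt\beta+C(\beta q)^{1/4}\big)\sigma_d+o(1).
\end{align*}
Each joint is a stable linear system driven by $g_i$, so the first inequality gives \eqref{eq:joint}. Let $\mathcal E<\infty$ denote the left-hand side of \eqref{eq:rms}. The $L^2$ gain from $\g$ to $\e$ is at most $G$, so the second inequality gives
\[
\mathcal E\le\gamma\mathcal E+G\big(\sqrt\beta+C(\beta q)^{1/4}\big)\sigma_d ,
\]
which is \eqref{eq:rms}.
\end{proof}

\end{document}
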